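# Time-Consistent Long-Term Prediction Using Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Long-term forecasts of experts are usually aggregated with no link between different horizons, so the master's forecasts need not be those of any stochastic process. We require the master to issue a single one-step model and to obtain all its forecasts by iterating it. For proper mixable losses on a finite alphabet, we show that one such model competes with the best expert at every horizon at once, on every sequence, with regret independent of time. To build it, the master must ask the experts what they would forecast in the future, and we determine how far ahead it must ask. With $N$ experts, horizons up to $d$, $T$ steps and look-ahead $L$, the minimax logarithmic regret on binary sequences is of order $d\ln N+T(d/L)^3$, provided that $N\ge d\ge8$, $L\ge14d^2$ and $T\ge 2d\log_2N$. Thus bounded look-ahead forces linear regret, and the look-ahead needed for bounded regret grows with exponent $1/3$.

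**Keywords:** prediction with expert advice, long-term forecasting, iterated and direct forecasts, time consistency, mixable loss, defensive forecasting, look-ahead

## 1. Introduction

In prediction with expert advice, a master algorithm must forecast an arbitrary sequence almost as well as the best of $N$ experts (see Vovk 1998, Cesa-Bianchi and Lugosi 2006). For forecasts made $h$ steps ahead, Weinberger and Ordentlich (2002) run $h$ copies of a one-step algorithm on $h$ disjoint time grids. For an $\eta$-mixable loss this gives regret $\frac h\eta\ln N$. Burnaev, Korotin and V'yugin (2017) extended the method to interval forecasts and to experts who predict the whole future. They also looked for ways to connect the grids without losing the worst-case guarantee.

We study a complete form of this connection. All the master's forecasts, on all grids and at all horizons, must be conditional distributions of one stochastic process. Equivalently, they must be obtained by iterating one one-step model. This is what is needed for sampled scenarios to agree with the published forecasts, and for the master not to expect its own revisions to go in a particular direction.

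The choice between such *iterated* forecasts and *direct* forecasts, built separately for each horizon, is an old question. It has been studied mainly for parametric models, where iteration is efficient if the model is correct and biased otherwise (Marcellino et al. 2006, Chevillon 2007, Somalwar et al. 2026). Foster and Stine (2021) post-process evolving forecasts towards martingales in a stochastic setting. The adversarial results known to us do not impose consistency between horizons. They treat a single stream of delayed feedback (Joulani et al. 2013, Korotin et al. 2018, Qiu et al. 2025), run one algorithm per horizon (Kim et al. 2026), or test next-step forecasts (Farina and Perdomo 2026).

We obtain three results for arbitrary sequences.

- There is one model whose $h$-step forecasts have regret at most $\frac h\eta\ln(2h^2N)$, for all $h$ simultaneously (Theorem 3). The experts may be direct forecasters, and the best expert may depend on $h$.
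- If the experts can be consulted only $L$ steps ahead, regret $h\ln N+O(h\ln 2h+hd^2T/L^3)$ is attainable at all horizons $h\le d$ for the logarithmic loss (Theorem 5). On binary outcomes the same holds, with a factor $1/\eta$, for every proper mixable loss.
- For the logarithmic loss, the term $T(d/L)^3$ cannot be improved, even with three experts that are themselves iterated models (Theorems 7 and 8).

The first result applies Levin's (1976) neutral measure to the exponential tests of defensive forecasting (Chernov and Vovk 2009, Chernov et al. 2010). The other two are the main contribution. The upper bound rests on a rule for passing from one model to another within $O(md)$ steps at a total cost of order $m^{-2}$. Moving weight between two models is familiar from Herbster and Warmuth (1998), but the rule and its multi-step analysis appear to be new.

Section 2 gives the definitions and two known tools. Subsection 3.1 treats unlimited look-ahead, Subsection 3.2 gives the algorithm with finite look-ahead, and Subsection 3.3 gives the lower bound. Two short computations are placed in the appendices.

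## 2. Preliminaries

Outcomes $\omega_1,\omega_2,\dots$ belong to a finite set $\Omega$. A *history* is a finite string of outcomes, and $\omega^t=\omega_1\dots\omega_t$. Forecasts belong to the simplex $\Gamma$ of distributions on $\Omega$. We write $D(p\|q)$ for the relative entropy and $\mathcal H(p,q)=\sum(\sqrt p-\sqrt q)^2$. Recall that $\mathcal H\le\min(2,D)$ and that $\mathcal H$ does not increase on passing to marginals.

The loss function $\lambda:\Omega\times\Gamma\to[0,\infty]$ is finite and continuous at positive distributions. It is assumed to have two properties.

- It is *proper*: $\gamma=q$ minimizes $\sum_\omega q(\omega)\lambda(\omega,\gamma)$.
- It is *$\eta$-mixable*: for any forecasts $\xi^i$ and probability weights $w_i$, some $\gamma$ satisfies $e^{-\eta\lambda(\omega,\gamma)}\ge\sum_iw_ie^{-\eta\lambda(\omega,\xi^i)}$ for all $\omega$.

Examples are the logarithmic loss $-\ln\gamma(\omega)$, with $\eta=1$, and the square loss $(\omega-\gamma(1))^2$ on $\{0,1\}$, with $\eta=2$.

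An *expert* $i$ assigns a forecast $\xi^i_h(x)\in\Gamma$ to each history $x$ and horizon $h\ge1$. The *target* of this forecast is the time $|x|+h$. No relation between horizons is assumed.

A *model* $Q$ assigns a one-step forecast $Q(\cdot|x)\in\Gamma$ to each history. It is *positive* if all these distributions are positive. By the chain rule, $Q$ defines a law of the future given $x$, which we also denote by $Q(\cdot|x)$. Its marginal at time $|x|+h$ is the iterated forecast $Q_h(x)$. A family of forecasts arises in this way exactly when it is *time-consistent*:
$$Q_{h+1}(x)=\sum_\omega Q_1(x)(\omega)\,Q_h(x\omega).$$

An aggregating algorithm turns the experts into a positive model $Q$. Its regret to expert $i$ at horizon $h$ is
$$R^i_{h,T}=\sum_{t=0}^{T-h}\Big(\lambda\big(\omega_{t+h},Q_h(\omega^t)\big)-\lambda\big(\omega_{t+h},\xi^i_h(\omega^t)\big)\Big).$$
The algorithm has *look-ahead* $L$ if its one-step forecasts with target $t$ depend only on the experts' forecasts with targets at most $t+L$. It may consult the experts on any hypothetical histories. It never sees future outcomes.

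The Bayes mixture has look-ahead $0$, and it fails on very simple data. Take two i.i.d. experts with probabilities $1/4$ and $3/4$ of a one, equal prior weights, and the sequence with period $11000011$. The three-step forecasts of the mixture give the actual outcomes the probabilities $\frac12,\frac38,\frac3{10},\frac38$, twice in each period. Its logarithmic regret at horizon 3 is therefore $2\ln\frac53$ per period.

For $q,f\in\Gamma$ with $q$ positive, put $r(\omega;q,f)=\eta(\lambda(\omega,q)-\lambda(\omega,f))$. For a positive model $Q$, an expert or model $f$, and a finite set of times $J$, put
$$S_h(Q,f;J)=\sum_{t\in J}r\big(\omega_{t+h};Q_h(\omega^t),f_h(\omega^t)\big).$$
The first inequality below is standard in defensive forecasting (Chernov et al. 2010). Hölder's inequality is used much as in Adamskiy et al. (2017).

**Lemma 1** *We have $\sum_\omega q(\omega)e^{r(\omega;q,f)}\le1$. If all times in $J$ are at least $s$, then*
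$$E_Q\big[e^{S_h(Q,f;J)/h}\,\big|\,\omega^s\big]\le1.\tag{1}$$

**Proof.** Mix $q$ and $f$ with weights $1-\alpha$ and $\alpha$. This gives a forecast $\gamma$ with
$$\eta\lambda(\omega,\gamma)\le\eta\lambda(\omega,q)-\ln\big(1-\alpha+\alpha e^{r(\omega;q,f)}\big).$$
By properness, $\sum_\omega q(\omega)\ln(1-\alpha+\alpha e^{r(\omega;q,f)})\le0$. Divide by $\alpha$ and let $\alpha\to0$ to obtain the first claim.

Now split $J$ into $h$ grids according to $t\bmod h$. Within a grid, the factor $e^r$ issued at time $t$ has conditional mean at most 1 given $\omega^t$, and the earlier factors are determined by $\omega^t$. So the product over each grid has mean at most 1. Hölder's inequality gives (1). $\triangle$

Properness at $f$ shows that $r(\omega;q,f)\ge0$ for some $\omega$. At a fixed horizon each target occurs once. Hence any history can be continued so that all later terms of the regret are nonnegative. A bound valid on all sequences at some time is therefore valid at all earlier times. We call this the *continuation argument*.

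The next lemma is a version of Levin's (1976) theorem on neutral measures. Fix $\theta>1$ and numbers $\varepsilon_t\in(0,1)$ with $\prod_{t\ge0}(1-\varepsilon_t)\ge1/\theta$. Let $\mathcal K$ be the compact set of models with $Q(\omega|x)\ge\varepsilon_{|x|}/|\Omega|$ for all $\omega$ and $x$.

**Lemma 2** *For $y\in\Omega^n$, let $\Phi(Q,y)\ge0$ be a continuous function of the one-step forecasts of $Q\in\mathcal K$ at histories shorter than $n$. If $E_Q\Phi(Q,\cdot)\le c$ for all $Q\in\mathcal K$, then some $Q\in\mathcal K$ satisfies $\Phi(Q,y)\le\theta c$ for all $y$.*

**Proof.** Put $F_Q(x)=E_Q[\Phi(Q,\cdot)\,|\,x]$. Map $Q$ to the set of all $Q'\in\mathcal K$ that maximize $\sum_\omega Q'(\omega|x)F_Q(x\omega)$ at each $x$ with $|x|<n$. On these finitely many coordinates, the map has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $Q$. There,
$$F_Q(x)\ge(1-\varepsilon_{|x|})\max_\omega F_Q(x\omega).$$
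Applying this along $y$ gives $\Phi(Q,y)\le\theta E_Q\Phi(Q,\cdot)$. $\triangle$

## 3. Connecting the horizons

### 3.1. Aggregating with unlimited look-ahead

Let the pool be finite or countable, with prior weights $\pi_i>0$ of sum at most 1. For each $n$, define
$$\Phi_n(Q,\omega^n)=\sum_{i,h\le n}\frac{\pi_i}{2h^2}\exp\Big(\frac\eta hR^i_{h,n}\Big).$$
By (1), $E_Q\Phi_n\le\sum_h\frac1{2h^2}<\frac56$. Lemma 2 with $\theta=\frac65$ gives a model $Q^n\in\mathcal K$ with $\Phi_n\le1$ on all sequences.

Each term of $\Phi_n$ is then at most 1. By the continuation argument, $Q^n$ satisfies $R^i_{h,T}\le\frac h\eta\ln\frac{2h^2}{\pi_i}$ for all $i,h,T\le n$. The set $\mathcal K$ does not depend on $n$, and each of these inequalities defines a closed subset of it. A limit point of the models $Q^n$ satisfies all of them. We have proved the following theorem.

**Theorem 3** *For every proper $\eta$-mixable loss there is a positive model $Q$ such that, on every sequence and for all $i$, $h$ and $T$,*
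$$R^i_{h,T}\le\frac h\eta\ln\frac{2h^2}{\pi_i}.$$

For $\pi_i=1/N$, this exceeds the bound for direct aggregation at the single horizon $h$ only by $\frac h\eta\ln 2h^2$.

The proof is unchanged if the regret to each expert is counted from its own starting time. It thus covers the auxiliary experts $(i,j)$ of Burnaev et al. (2017), who keep the forecasts that expert $i$ issued at time $j$. With weights $1/(Nj(j+1))$, the regret for interval forecasts of length $d$ is at most $\frac{d(d+1)}{2\eta}\ln(2d^2Nj(j+1))$. This holds for every $d$ with the same model.

### 3.2. Aggregating with finite look-ahead

Fix the largest horizon $d$. We apply Lemma 2 on overlapping blocks of time and pass gradually from each resulting model to the next.

In this subsection we assume that for any positive $q,a\in\Gamma$ there is a $p$ on the segment between them with
$$e^{r(\omega;q,a)}\le p(\omega)/q(\omega)\quad\text{for all }\omega.\tag{2}$$
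For the logarithmic loss, take $p=a$. On binary outcomes, (2) holds for every proper mixable loss (Appendix A).

Let $m=2^\mu$ with $\mu\ge1$. We use a list of rates divided into *stages* $j=-2\mu,\dots,2\mu-1$, taken in this order. Stage $j$ consists of $\lceil m2^{-|j|/8}\rceil$ copies of
$$\delta_j=2^{\max(j,0)/8}/m.$$
The list has length $K\le4\mu+24m\le26m$, and each rate is at most $m^{-3/4}$. For a weight $w\in[0,1]$ we always write $v=1-w$, and $o=w/v$ for the odds.

---

**Algorithm 1** (transition $G$ from a positive model $A$ to a positive model $B$)

Put $w_0=0$.

FOR $t=0,1,2,\dots$

1. Set $G(\cdot|\omega^t)=w_tB(\cdot|\omega^t)+v_tA(\cdot|\omega^t)$.
2. Given $\omega_{t+1}$, compute $w=w_tB(\omega_{t+1}|\omega^t)/G(\omega_{t+1}|\omega^t)$.
3. *Entry.* If $t+1=d$, set the odds of $w$ to $m^{-2}$.
4. *Push.* If $t+1\in\{2d,3d,\dots,(K+1)d\}$, take the next rate $\delta$ and replace the odds $o$ by $o+\delta(o+o^{3/4})$.
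5. *Exit.* If $t+1=(K+2)d$, set $w=1$.
6. Put $w_{t+1}=w$.

ENDFOR

---

The model $G$ is positive and depends continuously on $B$. Its one-step forecasts are those of $A$ for $t<d$ and those of $B$ for $t\ge27md$.

**Lemma 4** *For every $h\le d$ and every finite set of times $J$,*
$$E_B\exp\frac{S_h(G,A;J)}{2400\,h}\le e^{18/m^2}.$$

**Proof.** *Step 1: the weights.* Under $B$, the update in line 2 preserves the conditional mean of $1/o$. A push maps $x=1/o$ to
$$\big((1+\delta)/x+\delta/x^{3/4}\big)^{-1}.$$
This is a concave function of $x$, because $(s,t)\mapsto(1/s+1/t)^{-1}$ is concave and increasing. By Jensen's inequality, a push increases $\bar o=1/E_B[1/o]$ by at least $\delta(\bar o+\bar o^{3/4})$. If $\bar o\ge2^j$, a push of stage $j$ therefore adds at least $2^j2^{|j|/8}/m$, and the whole stage adds at least $2^j$. By induction,
$$E_B[1/o_t]\le2^{-j}\quad\text{once the entry and all stages before $j$ are complete.}\tag{3}$$
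After the last push, the bound is $m^{-2}$.

We use the decreasing potential $V(w)=1-w^{1/4}+\sqrt v$, and write $V_t=V(w_t)$. Appendix B shows the following. If $\alpha,\beta$ are positive distributions and $w'(y)=w\beta(y)/(w\beta(y)+v\alpha(y))$, then
$$V(w)-\sum_y\beta(y)V(w'(y))\ge\tfrac1{16}\sqrt{wv}\,\mathcal H(\alpha,\beta).\tag{4}$$
Lines 3–5 only increase $w$, so $V_t$ is a $B$-supermartingale. Also $0\le V\le2\sqrt v\le2\min(1,o^{-1/2})$.

*Step 2: one forecast.* Fix $\omega^t$. Let $w=w_t$, and let $a,b,q$ be the $h$-step forecasts of $A,B,G$. Take $p$ from (2), and put
$$s=\sqrt{p/q},\qquad Z_t=\sum_\omega bs,\qquad u=q-wb-va.$$
With $r_t=r(\omega_{t+h};q,a)$, we have $E_B[e^{r_t/2}|\omega^t]\le Z_t$. Since $\sum_\omega q(s^2-1)=0$,
$$Z_t-1=\sum_\omega\Theta,\qquad\Theta=(s-1)(b-q)-\tfrac12q(s-1)^2.$$
Now $w(b-q)=-u-v(a-q)$. As $p$ lies between $q$ and $a$,
$$(s-1)(a-q)\ge(s-1)(p-q)\ge q(s-1)^2.$$
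Hence
$$w\Theta\le-(s-1)u-\tfrac12q(s-1)^2\le\frac{u^2}{2q}.$$
Suppose $w>0$. If $\Theta>0$ and $u>0$, the first inequality forces $s<1$, and then the definition of $\Theta$ forces $b<q$. Writing $u_+$ and $u_-$ for the positive and negative parts of $u$, we obtain
$$Z_t-1\le\frac1{2w}\sum_\omega\Big(\frac{u_+^2}b+\frac{u_-^2}q\Big).\tag{5}$$

The open interval $(t,t+h)$ contains at most one time of entry, push or exit. Three cases are immediate.

- If it contains none, then $u=0$ and $Z_t\le1$. (For $w=0$ we have $p=q=a$.)
- If it contains the entry, then $q\ge a/(1+m^{-2})$, so $Z_t\le1+m^{-2}$.
- If it contains the exit, then $q\ge wb$, so $Z_t\le w^{-1/2}\sum\sqrt{bp}\le1+1/o_t$.

*Step 3: a forecast across a push.* Suppose the interval contains a push at time $\sigma$, with rate $\delta$. Let $y$ range over the values of $\omega_{t+1}\dots\omega_\sigma$. Denote their conditional probabilities by $A(y)$, $B(y)$ and $G(y)=wB(y)+vA(y)$.

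The weight just before the push is $w_y=wB(y)/G(y)$. Let $w_y^+=w_y+\phi_y$ be the weight after it. Then
$$\phi_y=\delta(o_y+o_y^{3/4})v_yv_y^+\le2\delta w_y^{3/4}v_y^+.\tag{6}$$
Let $a_y,b_y$ be the forecasts of $A,B$ for the target $t+h$ given $\omega^ty$, and put $\mathcal H_y=\mathcal H(a_y,b_y)$. We have
$$u=\sum_yG(y)\phi_y(b_y-a_y),\qquad b=\sum_yB(y)b_y,\qquad q\ge\sum_yG(y)v_y^+a_y.$$
The Cauchy–Schwarz inequality and the bound $(x-x')_+^2/x\le4(\sqrt x-\sqrt{x'})^2$ give
$$\sum_\omega\frac{u_+^2}b\le4\sum_y\frac{G(y)^2}{B(y)}\phi_y^2\mathcal H_y,\qquad\sum_\omega\frac{u_-^2}q\le4\sum_y\frac{G(y)}{v_y^+}\phi_y^2\mathcal H_y.$$
Substitute these into (5), and use $G(y)/w=B(y)/w_y$ and (6):
$$Z_t-1\le2\sum_y\big(G(y)+B(y)\big)\frac{\phi_y^2\,\mathcal H_y}{w_yv_y^+}\le8\delta^2\sum_y\big(G(y)+B(y)\big)\sqrt{w_yv_y^+}\,\mathcal H_y\le32\delta^2.\tag{7}$$

We also bound the last sum by the decrease of the potential. Note that $w_yv_y^+\le\min(w_yv_y,\,w_y^+v_y^+)$. If $A(y)\le4B(y)$, then $G(y)\le4B(y)$. Otherwise,
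$$G(y)\sqrt{w_yv_y}=\sqrt{wv\,A(y)B(y)}\le2\sqrt{wv}\,\big(\sqrt{A(y)}-\sqrt{B(y)}\big)^2.$$
So the last sum in (7) is at most
$$5\sum_yB(y)\sqrt{w_y^+v_y^+}\,\mathcal H_y+4\sqrt{wv}\sum_y\big(\sqrt{A(y)}-\sqrt{B(y)}\big)^2.$$
Apply (4) to the outcomes in $(\sigma,t+h]$ for the first term, and to those in $(t,\sigma]$ for the second. This gives
$$Z_t-1\le640\,\delta^2\big(V_t-E_B[V_{t+h}|\omega^t]\big).\tag{8}$$

*Step 4: summation.* Fix one grid of $J$ modulo $h$. Its intervals $(t,t+h)$ are disjoint. Let $Y$ be the sum of $(Z_t-1)_+$ over those intervals that contain a push. By (7),
$$Y\le32\cdot26m\cdot m^{-3/2}\le600.$$
The expected decreases of $V$ in (8) add up to at most 2 over all negative stages together. By (3), they add up to at most $2\cdot2^{-j/2}$ over a stage $j\ge0$. Therefore
$$E_BY\le\frac{640}{m^2}\Big(2+2\sum_{j\ge0}2^{-j/4}\Big)\le\frac{9600}{m^2}.$$
We have $e^{Y/600}\le1+Y/300\le3$. Including the entry and exit factors, and using (3) for the exit, we get
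$$E_B\Big(\prod_tZ_t\Big)^{1/600}\le(1+m^{-2})(1+32m^{-2}+3m^{-2})\le e^{36/m^2}.$$
The product $M=\prod_te^{r_t/2}/Z_t$ has mean at most 1, and hence so does $M^{1/600}$. By the Cauchy–Schwarz inequality,
$$E_B\exp\Big(\sum_t\frac{r_t}{2400}\Big)=E_B\Big(M\prod_tZ_t\Big)^{1/1200}\le e^{18/m^2}.$$
Hölder's inequality over the $h$ grids completes the proof. $\triangle$

We now define the master. For each $h\le d$, let $f_h$ be the direct forecasts obtained by running Vovk's aggregating algorithm on the $h$ grids, with the experts $\xi^i_h$. On every sequence, the cumulative loss of $f_h$ is at most that of any expert plus $\frac h\eta\ln N$. A forecast of $f_h$ uses only expert forecasts with the same or earlier targets.

Choose powers of two $m_n\ge2$. Put $t_0=0$, $t_n=t_{n-1}+27m_nd$ and $J_n=[t_{n-1},t_n)$.

---

**Algorithm 2**

Put $P^0=f$, and $M_{n,h}=1/(2h^2)$ for $n\le0$ and $h\le d$.

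FOR $n=1,2,\dots$ and each history $x$ of length $t_{n-1}$

1. Consider positive models $P^n$ for the continuations of $x$ up to time $t_{n+1}+d$. Let $G^n$ be the transition from $P^{n-1}$ to $P^n$, started at $x$ with parameter $m_n$. For $n=1$, put $G^1=P^1$.
2. Define
$$\Delta_{n,h}=S_h(G^n,P^{n-1};J_n)+S_h(P^n,f;J_{n+1}),\qquad M_{n,h}=M_{n-3,h}\exp\frac{\Delta_{n,h}}{2401\,h}.$$
3. Choose $P^n$ so that, on all continuations of $x$,
$$\sum_{h\le d}M_{n,h}\le e^{19/m_n^2}\sum_{h\le d}M_{n-3,h}.\tag{9}$$
4. At times in $J_n$, let the one-step forecasts of $Q$ be those of $G^n$.

ENDFOR

---

The choice in line 3 is possible. The quantity $\Delta_{n,h}$ is determined by $\omega^{t_{n+1}+d}$, and $t_{n+1}+d\le t_{n+2}$. So $M_{n-3,h}$ is determined by $x$. Lemmas 1 and 4, with Hölder's inequality, give
$$E_{P^n}\Big[\exp\frac{\Delta_{n,h}}{2401\,h}\,\Big|\,x\Big]\le e^{18/m_n^2}.$$
(For $n=1$, Lemma 1 alone suffices.) Lemma 2 with $\theta=e^{1/m_n^2}$ now yields (9).

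At the first $d$ times of $J_{n+1}$, both $G^n$ and $G^{n+1}$ follow $P^n$. Hence $Q_h(\omega^t)=G^n_h(\omega^t)$ for all $t\in J_n$ and $h\le d$, including the forecasts whose targets lie in the next block. The losses of the intermediate models cancel, and
$$\sum_{k\le n}\Delta_{k,h}=S_h\big(Q,f;[0,t_n)\big)+S_h(P^n,f;J_{n+1}).\tag{10}$$
Iterating (9) in each residue class modulo 3 bounds the left side by
$$2401\,h\Big(3\ln 2h^2+19\sum_{k\le n}m_k^{-2}\Big).$$
Each target occurs once on the right side of (10). By the continuation argument, the same bound holds for the sum of the terms with targets at most $T$, for any $T\le t_n$.

During $J_n$ the look-ahead is at most $27d(m_n+m_{n+1})+d$. Given $L\ge110d$, let all $m_n$ equal the largest power of two $m$ with $55md\le L$. Then $m>L/(110d)$, and $n=\lceil T/(27md)\rceil$ blocks suffice.

Alternatively, take $m_n$ of order $n^{1/2+\varepsilon}$. Then $\sum m_n^{-2}$ converges, and $t_n$ is of order $dn^{3/2+\varepsilon}$. These two choices give the following theorem.

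**Theorem 5** *Let the loss be logarithmic on a finite alphabet, or proper and $\eta$-mixable on a binary alphabet. There is an absolute constant $C$ such that, for every $L\ge110d$, Algorithm 2 with look-ahead $L$ satisfies*
$$R^i_{h,T}\le\frac h\eta\Big(\ln N+C\ln 2h+C\,\frac{d^2T}{L^3}\Big)$$
*on every sequence, for all $i$, $T$ and $h\le d$. For every $\varepsilon>0$, with look-ahead $O(dt^{1/3+\varepsilon})$ at time $t$, the last term in the bracket can be replaced by a constant depending only on $\varepsilon$.*

### 3.3. The price of finite look-ahead

Let $\Omega=\{0,1\}$, let the loss be logarithmic, and let $d\ge8$ and $L\ge d^2$.

The idea is as follows. One expert announces, up to second-order terms, the sums $p_k+p_{k+1}$ of the probabilities of consecutive rare events. A model must commit itself to the individual terms, and its first choice determines all the others. The correct choice is disclosed more than $L$ steps later.

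Put
$$m=\lfloor d/2\rfloor-3,\quad\ell=m+3,\quad n=\lceil L/\ell\rceil+3,\quad\varepsilon=10^{-5},\quad p=\varepsilon/n.$$
Then $2\ell\le d$, $n\ge m$ and $n\ell\le2L$.

The data consist of independent blocks, each with its own parameter $z\in\{0,1\}$. A block has $n$ rounds. Round $k$ is the string $a_k\,b_k\,0\,c_k\dots c_k$, with $m$ copies of $c_k$. The zero and the copies are called *check symbols*. Round $k$ *fails* if $k<n$ and $a_k\ne b_k$.

For $k<n$, put $p_k=p$ if $k+z$ is even and $p_k=2p$ otherwise. Put $p_n=0$. The law $P$ of the data is defined within each block as follows.

- The symbol $a_k$ is a fair coin.
- If $k<n$ and no earlier round has failed, then $b_k\ne a_k$ with probability $p_k$, independently of $a_k$. Otherwise $b_k$ is a fair coin.
- We have $c_1=0$. For $k\ge2$, $c_k=1$ exactly when one of the rounds $1,\dots,k$ has failed.

Call a history *possible* if it has positive probability. This notion does not depend on the parameters.

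There are three experts. At horizon 1, the first gives the forecasts of the law with all parameters equal to 0. The second gives the forecasts $P_2$ at horizon 2, and the third gives $P_{2\ell}$ at horizon $2\ell$. On impossible histories they forecast a fair coin.

Each expert can be made an iterated model. Given an $h$-step rule, apply it to the history with its last $h-1$ symbols deleted, and use a fair coin on shorter histories. This defines a one-step model whose $h$-step forecasts are the given ones.

We check where the experts disclose $z$. At horizons 2 and $2\ell$, the symbols $a_k$ and $b_k$ are forecast as fair coins. At horizon 2, every check symbol is forecast with certainty. At horizon $2\ell$, the forecast of $c_{k+2}=1$ is 1 if one of the first $k$ rounds has failed. Otherwise it is
$$\bar p_k=p_{k+1}+p_{k+2}-p_{k+1}p_{k+2},$$
which equals $3p-2p^2$ unless $k=n-2$. So no expert forecast with target before the last round of a block depends on its parameter.

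Fix an algorithm with look-ahead $L$, a block, the parameters of the other blocks, and a possible history preceding the block. All probabilities below are conditional on this history. Let $K_1$ be the relative entropy of the law of the block under $P$ with respect to its law under $Q$. Let $K_2$ and $K_{2\ell}$ be the expected regrets to the second and third experts, at their horizons, over the targets in the block. Both are sums of expected relative entropies, so all their terms are nonnegative. Put $\Lambda=n^2/(m\varepsilon^3)$.

**Lemma 6** *For at least one value of $z$, we have $K_1+\Lambda(K_2+K_{2\ell})\ge10^{-4}$.*

**Proof.** *Step 1: good histories.* Let $x_k$ be the history after round $k$. Call it *quiet* if it is possible and no round of the block has failed. Let $\rho_k$ be the $Q$-probability, given $x_k$, that round $k+1$ fails if $x_k$ is quiet, and let $\rho_k=0$ otherwise. For $1\le k\le n-1$, put
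$$X_k=(-1)^k\big(\min(\rho_k,16p)-p_{k+1}\big).$$
Then $|X_k|\le16p$ and $X_{n-1}=0$.

Since $2\ell+L\le(n-1)\ell$, the model $Q$ does not depend on $z$ during the first two rounds. The two values of $p_2$ differ by $p$. So we can fix $z$ with
$$|E_QX_1|\ge p/2.\tag{11}$$

For a quiet $x_k$, define three costs, the last two for $1\le k\le n-2$. At other histories set them to 0.

- $\kappa_k$ is the relative entropy of the law of round $k+1$ under $P(\cdot|x_k)$ with respect to its law under $Q(\cdot|x_k)$.
- $\zeta_k$ is the $P$-expectation, given $x_k$, of the master's horizon-2 loss on the check symbols of rounds $k$, $k+1$ and $k+2$.
- $\chi_k=\frac1m\sum_{j=1}^mD(\bar p_k\|q_j)$. Here $q_j$ is the master's horizon-$2\ell$ probability that the $j$th copy of $c_{k+2}$ is 1. It is issued just after the $j$th copy of $c_k$.

Their sums over $k$ have $P$-expectations at most $K_1$, $3K_2$ and $K_{2\ell}/m$, respectively.

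For $1\le k\le n-2$, call $x_k$ *good* if it is quiet and
$$\max_{0\le j\le k}\kappa_j\le\frac1{50},\qquad\sum_{j=1}^k\zeta_j\le\varepsilon p,\qquad\sum_{j=1}^k\chi_j\le\frac{\varepsilon^2p}n.$$
Let $\tau$ be the first $k$ at which $x_k$ is not good, with $\tau=n-1$ if there is none. Markov's inequality gives
$$P(\tau<n-1)\le2\varepsilon+50K_1+\frac{3K_2}{\varepsilon p}+\frac{nK_{2\ell}}{m\varepsilon^2p}.$$
By Pinsker's inequality, and since $n\ge m$,
$$Q(\tau<n-1)\le2\varepsilon+50K_1+\sqrt{K_1/2}+\Lambda(K_2+K_{2\ell}).\tag{12}$$

*Step 2: the drift at a good history.* Fix a good $x_k$. Each quiet round has conditional $P$-probability at least $\frac12-p$. Pinsker's inequality therefore gives
$$Q(x_k|x_{k-1})\ge\tfrac14,\qquad Q(x_{k+1}|x_k)\ge\tfrac14\ \text{ for each quiet extension }x_{k+1}.\tag{13}$$
Under $Q(\cdot|x_k)$, let $\Pi$ be the probability that round $k+1$ or $k+2$ fails. Let $\beta$ be the probability that $x_{k+2}$ is impossible.

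The first impossible symbol is always a check symbol. Its correct value is determined by the history $x'$ ending two steps before it, which is possible and extends $x_k$. Given $x'$, the $Q$-probability of the wrong value is at most the master's horizon-2 loss on the correct value, because $1-e^{-s}\le s$.

Between $x_k$ and $x'$ there are at most four random symbols. If $x'$ contains no failure, then $P(x'|x_k)\ge1/16$. Otherwise $P(x'|x_k)\ge p/16$ and $Q(x'|x_k)\le\Pi$. Summing over $x'$, we get
$$\beta\le16(1+\Pi/p)\zeta_k.\tag{14}$$

Next, let $x^j$ be the prefix of $x_k$ ending at the $j$th copy of $c_k$, and let $x^0$ end at the preceding zero. By (13), $Q(x^j|x^{j-1})\ge\frac14$. So, for $1\le j<m$, the probability of a wrong next symbol given $x^j$ is at most four times the horizon-2 loss of the forecast issued at $x^{j-1}$. It follows that $Q(x_k|x^j)\ge1-4\zeta_k$ for $1\le j\le m$.

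On possible continuations of $x_k$, each copy of $c_{k+2}$ indicates a failure in the next two rounds. Hence $|q_j-\Pi|\le4\zeta_k+\beta$ for all $j$.

For some $j$ we have $(\sqrt{q_j}-\sqrt{\bar p_k})^2\le\chi_k$. As $\bar p_k\le3p$ and $\chi_k\le\varepsilon^2p$, this gives $|q_j-\bar p_k|\le4\sqrt{p\chi_k}$. Thus
$$|\Pi-\bar p_k|\le4\sqrt{p\chi_k}+4\zeta_k+\beta.\tag{15}$$
Since $\zeta_k\le\varepsilon p$, inequalities (14) and (15) imply $\Pi\le3p+24\varepsilon p+16\varepsilon\Pi$. So $\Pi\le4p$ and $\beta\le80\zeta_k$.

By the definitions,
$$0\le\Pi-\rho_k-E_Q[\rho_{k+1}|x_k]\le\beta.$$
In particular $\rho_k\le4p$, and by (13), $\rho_{k+1}\le16p$. The truncations in $X_k$ and $X_{k+1}$ are therefore inactive, and
$$\big|E_Q[X_{k+1}|x_k]-X_k\big|\le4\sqrt{p\chi_k}+164\zeta_k+2p^2.\tag{16}$$

*Step 3: stopping.* By the definition of a good history and the Cauchy–Schwarz inequality, the right side of (16) sums over $k<\tau$ to at most $170\varepsilon p$. Together with (11), this gives
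$$p/2\le170\varepsilon p+|E_QX_\tau|\le170\varepsilon p+16p\,Q(\tau<n-1).$$
So $Q(\tau<n-1)>0.03$. If the inequality of the lemma failed, (12) would bound this probability by $0.02$. $\triangle$

Now choose the parameters of the blocks by independent fair coins. On one block, the expected loss of the first expert exceeds that of $P_1$ by at most $np/(1-p)\le2\varepsilon$. By Lemma 6, each complete block contributes at least $\frac12\cdot10^{-4}-2\varepsilon\ge\varepsilon$ to the expectation of
$$R^1_{1}+\Lambda\big(R^2_{2}+R^3_{2\ell}\big).$$
Let $T\ge2L$. After $\lfloor T/(n\ell)\rfloor\ge1$ blocks, for some parameters and some sequence, one of the three regrets is at least
$$\frac{\varepsilon}{3\Lambda}\Big\lfloor\frac T{n\ell}\Big\rfloor\ge\frac{\varepsilon^4\,T}{24\,n^3}.$$
By the continuation argument, the sequence can be extended to length $T$ without decreasing this regret. Since $n\le6L/d$, we obtain the following theorem.

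**Theorem 7** *There is an absolute constant $c>0$ with the following property. Let $d\ge8$, $L\ge d^2$ and $T\ge2L$. For every aggregating algorithm with look-ahead $L$, there are three experts, each an iterated model, and a binary sequence on which the logarithmic regret satisfies*
$$\max_{i,\;h\le d}R^i_{h,T}\ge c\,T(d/L)^3.$$

Taking $d=8$, we see that every algorithm with bounded look-ahead has linear regret at one of the horizons 1, 2 and 8. Regret bounded up to time $T$ requires look-ahead of order at least $T^{1/3}$.

It remains to account for the term $d\ln N$. We use the repetition argument of Weinberger and Ordentlich (2002). Let $k=\lfloor\log_2N\rfloor$. After $d$ zeros, write $k$ fair bits, each repeated $d$ times, and then zeros. Assign one expert to predict each of these $2^k$ sequences with certainty. Every $d$-step forecast of a repeated bit is issued before that bit first appears. So the master's expected regret at horizon $d$ is at least $dk\ln2$.

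When $T<2L$ and $L\ge d^2\ge64$, we have $T(d/L)^3\le1$, and this last bound suffices by itself. Combining it with Theorems 5 and 7 gives the main result.

**Theorem 8** *Consider the logarithmic loss on binary sequences. Let $N\ge d\ge8$, $L\ge14d^2$ and $T\ge2d\log_2N$. Among time-consistent aggregating algorithms with look-ahead $L$, the minimax value of $\max_{i,\,h\le d}R^i_{h,T}$ is, up to absolute constant factors,*
$$d\ln N+T\,(d/L)^3.$$

These bounds concern information and not running time. Line 3 of Algorithm 2 is a fixed-point problem of size exponential in $L$, and we do not know an efficient substitute. We also leave open the exact exponent for the square loss, and whether the additive term $h\ln h$ in Theorems 3 and 5 is necessary.

## Appendix A. Proper mixable losses on binary outcomes

We verify (2). Put $g(\omega)=e^{r(\omega;q,a)}$. Lemma 1, applied to the pairs $(q,a)$ and $(a,q)$, gives $\sum qg\le1$ and $\sum a/g\le1$.

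By the first inequality, there is a distribution $p$ with $p\ge qg$. By the second,
$$0\ge\sum_\omega\frac{aq}p-1=\sum_\omega\frac{(a-p)(q-p)}p=\frac{(a(1)-p(1))(q(1)-p(1))}{p(0)p(1)}.$$
So $p$ lies between $q$ and $a$.

## Appendix B. The potential function

We prove (4). Put $\gamma=w\beta+v\alpha$ and $\mathcal H=\mathcal H(\alpha,\beta)$. Then $w'=w\beta/\gamma$ and $v'=v\alpha/\gamma$.

First, $|\sqrt\gamma-\sqrt\beta|=v|\alpha-\beta|/(\sqrt\gamma+\sqrt\beta)\ge\frac v2|\sqrt\alpha-\sqrt\beta|$. So $\mathcal H(\beta,\gamma)\ge v^2\mathcal H/4$. By Jensen's inequality,
$$\sum\beta\,(\beta/\gamma)^{1/4}\ge\Big(\sum\sqrt{\beta\gamma}\Big)^{-1/2}=\Big(1-\tfrac12\mathcal H(\beta,\gamma)\Big)^{-1/2}\ge1+\frac{v^2\mathcal H}{16}.$$

Second, $\gamma\ge\beta^w\alpha^v$. Again by Jensen's inequality,
$$\sum\beta\sqrt{\alpha/\gamma}\le\sum\beta\,(\alpha/\beta)^{w/2}\le\Big(1-\tfrac12\mathcal H\Big)^w\le1-\frac{w\mathcal H}2.$$

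The left side of (4) is therefore at least
$$\Big(\frac{w^{1/4}v^2}{16}+\frac{w\sqrt v}2\Big)\mathcal H\ge\frac{\sqrt{wv}}{16}\big(v^{3/2}+8\sqrt w\big)\mathcal H\ge\frac{\sqrt{wv}}{16}\,\mathcal H.$$
The last step uses $v^{3/2}\ge1-\frac32w$.
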